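# A short proof of the Lipschitz continuity of the policy gradient in Lipschitz Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main theorem of Pirotta, Restelli and Bascetta (2015): in a Lipschitz Markov Decision Process with a Lipschitz policy model, each component of the policy gradient is Lipschitz continuous in the policy parameters. We write the gradient as a series of score–reward products, compare each product along two trajectories, and integrate out one action and one state at a time. Summing the bounds gives exactly the original constant under the original assumptions. No regularity of value functions or of discounted state distributions is needed.

**Keywords** Reinforcement learning · Markov Decision Process · Kantorovich distance · Policy gradient

## 1 Introduction

Policy-gradient methods improve a parameterized policy by moving its parameters along the gradient of the expected return. How far they can safely move depends on how fast the gradient varies, since a Lipschitz constant for the gradient yields a step size with guaranteed improvement (Armijo 1966). Pirotta et al. (2015, Theorem 3) obtained such a constant for each gradient component, in terms of the Lipschitz constants of the Markov Decision Process (MDP) and of the policy model.

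Their proof treats the gradient as the average of the score times the $Q$-function under the discounted state-action distribution. It therefore needs three infinite-horizon estimates: the Lipschitz continuity of $Q$ in the state-action pair (Rachelson and Lagoudakis 2010), of $Q$ in the parameters, and of the discounted distribution in the parameters. Later work has refined these ingredients. Maran et al. (2023) bound differences of returns in a few lines with the performance difference lemma (Kakade and Langford 2002), given a Lipschitz $Q$-function. Metelli (2024) sharpens the estimate on discounted distributions. Papini et al. (2022) and Yuan et al. (2022) prove smoothness of the return without any continuity of the MDP, but theirs is a different statement: it concerns twice-differentiable policies, and its constants do not reflect the regularity of transitions and rewards. We know of no other proof of the theorem of Pirotta et al.

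All three estimates can be avoided by using the trajectory form of the gradient (Williams 1992; Baxter and Bartlett 2001), as Yuan et al. do in their setting. Each term then involves only finitely many steps, and classical ideas suffice to compare two finite trajectories. The accumulation of Kantorovich errors in the law at a single time appears in Rudolf and Schweizer (2018, Corollary 3.2) and Asadi et al. (2018). Whole trajectories are compared through step-by-step couplings by Marton (1996) and Djellout et al. (2004), and bounds relating two runs are propagated backwards in the calculus of Aguirre et al. (2021). Our Lemma 2 is an elementary, coupling-free version of these ideas. Our contribution is to show that this one lemma gives the whole theorem, with no loss in the constant.

After stating the assumptions (Sect. 2), we prove the comparison lemma and read off the Lipschitz continuity of the expected return (Sect. 3). We then prove the main theorem (Sect. 4) and compare the argument with the previous one (Sect. 5).

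## 2 Preliminaries

This section fixes the setting, which is that of Pirotta et al. (2015), and records one elementary property of the Kantorovich distance.

### 2.1 Markov Decision Process

An MDP $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu\rangle$ consists of Polish state and action spaces $(\mathcal S,d_{\mathcal S})$ and $(\mathcal A,d_{\mathcal A})$, a transition kernel $\mathcal P$, a reward $\mathcal R:\mathcal S\times\mathcal A\to[-R,R]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. We write $x=(s,a)$ for a state-action pair, $x_{0:t}$ for $(x_0,\dots,x_t)$, and
$$d_{\mathcal{SA}}(x,\widehat x)=d_{\mathcal S}(s,\widehat s)+d_{\mathcal A}(a,\widehat a).$$

A stationary policy $\pi$ generates a trajectory through $s_0\sim\mu$, $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|x_t)$. With $\mathbb E^\pi$ the corresponding expectation, the expected return and the action-value function are
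$$J^\pi_\mu=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi[\mathcal R(x_t)],\qquad Q^\pi(x)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi[\mathcal R(x_t)\mid x_0=x].$$

### 2.2 Lipschitz MDP

We abbreviate "Lipschitz continuous with constant $L$" to $L$-LC. The Kantorovich distance between probability measures $p,q$ on a metric space $(Z,d_Z)$ is
$$\mathcal K(p,q)=\sup\left\{\left|\int_Z u\,\mathrm d(p-q)\right| : u\text{ is bounded and 1-LC}\right\}.$$
Taking $u$ bounded ensures that the integrals exist. It cannot increase $\mathcal K$, so it does not strengthen the assumptions below.

**Assumption 1** (Lipschitz MDP) For all $x,\widehat x$,
$$\mathcal K\big(\mathcal P(\cdot|x),\mathcal P(\cdot|\widehat x)\big)\le L_{\mathcal P}\,d_{\mathcal{SA}}(x,\widehat x),\qquad|\mathcal R(x)-\mathcal R(\widehat x)|\le L_{\mathcal R}\,d_{\mathcal{SA}}(x,\widehat x).$$

Integration turns a distance between points into the Kantorovich distance between their laws. This fact is standard (Villani 2009, Chap. 5), and its proof uses the extension formula of McShane (1934).

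**Lemma 1** *Let $f,g$ be bounded Borel functions on $Z$, let $b,c\ge0$, and let $\mathcal K(p,q)<\infty$. If $|f(z)-g(\widehat z)|\le b+c\,d_Z(z,\widehat z)$ for all $z,\widehat z$, then*
$$\left|\int f\,\mathrm dp-\int g\,\mathrm dq\right|\le b+c\,\mathcal K(p,q).$$

*Proof* The function $u(z)=\inf_{\widehat z}\{g(\widehat z)+c\,d_Z(z,\widehat z)\}$ satisfies $f-b\le u\le g$, so it is bounded. As an infimum of $c$-LC functions, it is $c$-LC. Hence
$$\int f\,\mathrm dp-\int g\,\mathrm dq\le b+\int u\,\mathrm d(p-q)\le b+c\,\mathcal K(p,q).$$
The same argument applies to $-f$ and $-g$. □

### 2.3 Policy space

The policies $\pi^\theta$ are given by densities indexed by $\theta\in\Theta\subset\mathbb R^d$, where $\Theta$ carries a metric $d_\Theta$. In superscripts, $\theta$ stands for $\pi^\theta$. The $i$-th component of the score is denoted by $\psi_i^\theta(x)=\nabla_{\theta_i}\log\pi^\theta(a|s)$.

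**Assumption 2** (Lipschitz policies) For all $s,\widehat s,\theta,\widehat\theta$,
$$\mathcal K\big(\pi^\theta(\cdot|s),\pi^\theta(\cdot|\widehat s)\big)\le L_{\pi^\theta}\,d_{\mathcal S}(s,\widehat s),\qquad\mathcal K\big(\pi^\theta(\cdot|s),\pi^{\widehat\theta}(\cdot|s)\big)\le L_\pi(\theta)\,d_\Theta(\theta,\widehat\theta).$$

**Assumption 3** (Lipschitz score) For all $x,\widehat x,\theta,\widehat\theta$ and $i=1,\dots,d$,
$$\begin{aligned}
|\psi_i^\theta(x)|&\le M^i_\theta,\\
|\psi_i^\theta(x)-\psi_i^\theta(\widehat x)|&\le L^i_{\nabla\log\pi^\theta}\,d_{\mathcal{SA}}(x,\widehat x),\\
|\psi_i^\theta(x)-\psi_i^{\widehat\theta}(x)|&\le L^i_{\nabla\log\pi}(\theta)\,d_\Theta(\theta,\widehat\theta).
\end{aligned}$$

Like Pirotta et al., we start from the policy gradient formula of Sutton et al. (1999), which is the first equality in
$$\nabla_{\theta_i}J^\theta_\mu=\sum_{h\ge0}\gamma^h\,\mathbb E^\theta\big[\psi_i^\theta(x_h)\,Q^\theta(x_h)\big]=\sum_{0\le h\le t}\gamma^t\,\mathbb E^\theta\big[\psi_i^\theta(x_h)\,\mathcal R(x_t)\big].\tag{1}$$
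The second equality follows from the definition of $Q^\theta$ and the Markov property. The last sum runs over both $h$ and $t$, and it converges absolutely because score and reward are bounded. For completeness, the Appendix recalls a direct derivation of (1).

## 3 Lipschitz continuity of the expected return

We now compare expectations over the trajectories of two policies. Fix $\theta,\widehat\theta\in\Theta$ and set
$$\Delta=d_\Theta(\theta,\widehat\theta),\qquad\varepsilon=L_\pi(\theta)\,\Delta,\qquad\rho=L_{\mathcal P}(1+L_{\pi^\theta}),\qquad D_t=\varepsilon\,(1+\rho+\dots+\rho^t).$$
Thus $D_0=\varepsilon$ and $D_t=\varepsilon+\rho D_{t-1}$. The next lemma says that, on taking expectations, the distance between two trajectories at time $k$ can be replaced by $D_k$.

**Lemma 2** *Let Assumptions 1 and 2 hold. Let $F,\widehat F$ be bounded Borel functions on $(\mathcal S\times\mathcal A)^{t+1}$, and let $b,c_0,\dots,c_t\ge0$. If*
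$$\big|F(x_{0:t})-\widehat F(\widehat x_{0:t})\big|\le b+\sum_{k=0}^tc_k\,d_{\mathcal{SA}}(x_k,\widehat x_k)\qquad\text{for all }x_{0:t},\widehat x_{0:t},$$
*then*
$$\big|\mathbb E^\theta F-\mathbb E^{\widehat\theta}\widehat F\big|\le b+\sum_{k=0}^tc_kD_k.$$

*Proof* We use induction on $t$, integrating out first the last action and then the last state. Put $B=b+\sum_{k<t}c_k\,d_{\mathcal{SA}}(x_k,\widehat x_k)$, which depends on neither.

Let $G=\int F\,\pi^\theta(\mathrm da_t|s_t)$ and $\widehat G=\int\widehat F\,\pi^{\widehat\theta}(\mathrm d\widehat a_t|\widehat s_t)$. By Assumption 2 and the triangle inequality through $\pi^\theta(\cdot|\widehat s_t)$, the two action laws are within Kantorovich distance $L_{\pi^\theta}d_{\mathcal S}(s_t,\widehat s_t)+\varepsilon$. Lemma 1 on $\mathcal A$, with all other variables fixed, gives
$$\big|G(x_{0:t-1},s_t)-\widehat G(\widehat x_{0:t-1},\widehat s_t)\big|\le B+c_t\varepsilon+c_t(1+L_{\pi^\theta})\,d_{\mathcal S}(s_t,\widehat s_t).$$

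If $t=0$, both states have law $\mu$, and Lemma 1 on $\mathcal S$ gives the required bound $b+c_0\varepsilon$.

If $t\ge1$, let $H=\int G\,\mathcal P(\mathrm ds_t|x_{t-1})$ and $\widehat H=\int\widehat G\,\mathcal P(\mathrm d\widehat s_t|\widehat x_{t-1})$. Lemma 1 on $\mathcal S$ and Assumption 1 give
$$\big|H(x_{0:t-1})-\widehat H(\widehat x_{0:t-1})\big|\le B+c_t\varepsilon+c_t\rho\,d_{\mathcal{SA}}(x_{t-1},\widehat x_{t-1}).$$
This is the hypothesis for $t-1$, with $b+c_t\varepsilon$ in place of $b$ and $c_{t-1}+c_t\rho$ in place of $c_{t-1}$. Since $\mathbb E^\theta H=\mathbb E^\theta F$ and $\mathbb E^{\widehat\theta}\widehat H=\mathbb E^{\widehat\theta}\widehat F$, induction yields
$$\big|\mathbb E^\theta F-\mathbb E^{\widehat\theta}\widehat F\big|\le b+\sum_{k<t}c_kD_k+c_t(\varepsilon+\rho D_{t-1})=b+\sum_{k\le t}c_kD_k.\qquad\square$$

To sum such bounds over time, assume that $\kappa:=\gamma\rho<1$ and put $L_\zeta(\theta)=L_\pi(\theta)/(1-\kappa)$. With $m,n$ ranging over the nonnegative integers,
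$$\gamma^tD_t=\varepsilon\sum_{m+n=t}\gamma^m\kappa^n,\qquad\text{so}\qquad\overline D:=\sum_{t\ge0}\gamma^tD_t=\frac{\varepsilon}{(1-\gamma)(1-\kappa)}=\frac{L_\zeta(\theta)\,\Delta}{1-\gamma}.\tag{2}$$
The result on the expected return follows at once, although Sect. 4 does not need it.

**Theorem 1** (Pirotta et al. 2015, Theorem 1) *Under Assumptions 1 and 2, if $\kappa=\gamma L_{\mathcal P}(1+L_{\pi^\theta})<1$, then for every $\widehat\theta\in\Theta$,*
$$\big|J^\theta_\mu-J^{\widehat\theta}_\mu\big|\le\frac{L_{\mathcal R}\,L_\pi(\theta)}{(1-\gamma)(1-\kappa)}\,d_\Theta(\theta,\widehat\theta).$$

*Proof* Lemma 2 gives $|\mathbb E^\theta\mathcal R(x_t)-\mathbb E^{\widehat\theta}\mathcal R(x_t)|\le L_{\mathcal R}D_t$. Multiply by $\gamma^t$ and sum using (2). □

## 4 Lipschitz continuity of the policy gradient

A term of the gradient series (1) depends on the trajectory at two times instead of one, a case that Lemma 2 also covers. To state the theorem in its original form, we keep the names that Pirotta et al. give to their constants. Here they are only abbreviations:
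$$L_{Q^\theta}=\frac{L_{\mathcal R}}{1-\kappa},\qquad L^i_{\eta^\theta}=\frac{R}{1-\gamma}L^i_{\nabla\log\pi^\theta}+M^i_\theta L_{Q^\theta},$$
$$L_Q(\theta)=\frac{\gamma L_{\mathcal R}L_\zeta(\theta)}{1-\gamma},\qquad L^i_\eta(\theta)=\frac{R}{1-\gamma}L^i_{\nabla\log\pi}(\theta)+M^i_\theta L_Q(\theta).$$
The condition $\kappa<1$ is implicit in the original statement, whose constants are defined only when it holds.

**Theorem 2** (Pirotta et al. 2015, Theorem 3) *Under Assumptions 1, 2 and 3, if $\kappa=\gamma L_{\mathcal P}(1+L_{\pi^\theta})<1$, then for every $\widehat\theta\in\Theta$ and every $i$,*
$$\big|\nabla_{\theta_i}J^\theta_\mu-\nabla_{\theta_i}J^{\widehat\theta}_\mu\big|\le\frac{L^i_{\eta^\theta}L_\zeta(\theta)+L^i_\eta(\theta)}{1-\gamma}\,d_\Theta(\theta,\widehat\theta).$$

*Proof* We bound each term of (1) and then add the bounds.

*Bound on one term.* Let $h\le t$. For any two trajectories, Assumptions 1 and 3 give
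$$\begin{aligned}
&\big|\psi_i^\theta(x_h)\mathcal R(x_t)-\psi_i^{\widehat\theta}(\widehat x_h)\mathcal R(\widehat x_t)\big|\\
&\qquad\le R\,\big|\psi_i^\theta(x_h)-\psi_i^{\widehat\theta}(\widehat x_h)\big|+M^i_\theta\,\big|\mathcal R(x_t)-\mathcal R(\widehat x_t)\big|\\
&\qquad\le RL^i_{\nabla\log\pi}(\theta)\,\Delta+RL^i_{\nabla\log\pi^\theta}\,d_{\mathcal{SA}}(x_h,\widehat x_h)+M^i_\theta L_{\mathcal R}\,d_{\mathcal{SA}}(x_t,\widehat x_t).
\end{aligned}$$
The first step is the triangle inequality through $\psi_i^\theta(x_h)\mathcal R(\widehat x_t)$, and the second is the triangle inequality through $\psi_i^\theta(\widehat x_h)$. By Lemma 2 (with the two coefficients added when $h=t$),
$$\Big|\mathbb E^\theta\big[\psi_i^\theta(x_h)\mathcal R(x_t)\big]-\mathbb E^{\widehat\theta}\big[\psi_i^{\widehat\theta}(x_h)\mathcal R(x_t)\big]\Big|\le RL^i_{\nabla\log\pi}(\theta)\,\Delta+RL^i_{\nabla\log\pi^\theta}D_h+M^i_\theta L_{\mathcal R}D_t.\tag{3}$$

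*Sum of the bounds.* From the geometric series and (2),
$$\sum_{0\le h\le t}\gamma^t=\frac1{(1-\gamma)^2},\qquad\sum_{0\le h\le t}\gamma^tD_h=\frac{\overline D}{1-\gamma},$$
$$\sum_{0\le h\le t}\gamma^tD_t=\varepsilon\sum_{m,n\ge0}\big((n+1)+m\big)\gamma^m\kappa^n=\overline D\left(\frac1{1-\kappa}+\frac\gamma{1-\gamma}\right).$$
Multiplying (3) by $\gamma^t$, summing, and using (1), we obtain
$$\big|\nabla_{\theta_i}J^\theta_\mu-\nabla_{\theta_i}J^{\widehat\theta}_\mu\big|\le\left(\frac{RL^i_{\nabla\log\pi^\theta}}{1-\gamma}+\frac{M^i_\theta L_{\mathcal R}}{1-\kappa}\right)\overline D+\frac1{1-\gamma}\left(\frac{RL^i_{\nabla\log\pi}(\theta)\,\Delta}{1-\gamma}+\gamma M^i_\theta L_{\mathcal R}\overline D\right).$$
The first bracket is $L^i_{\eta^\theta}$. Since $\overline D=L_\zeta(\theta)\Delta/(1-\gamma)$, the second bracket is $L^i_\eta(\theta)\Delta$, and the claim follows. □

As in the original theorem, every constant is evaluated at $\theta$ alone. The argument requires no contraction at $\widehat\theta$, no convexity of $\Theta$, and no boundedness of $\mathcal S$ or $\mathcal A$.

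## 5 Conclusions

We have proved the main theorem of Pirotta et al. (2015), with its original constant, by one finite induction, one estimate on a product, and geometric series. Their step-size rules therefore follow unchanged.

The original route passes through seven lemmas, a proposition and an auxiliary theorem. It contains three separate recursive estimates, and one of them is imported from Rachelson and Lagoudakis (2010). The arguments of Maran et al. (2023) and Metelli (2024) can replace individual steps of that route, but it still requires the regularity of $Q$ in both its arguments and its parameters, and that of the discounted distribution. The present proof uses none of these facts. It also needs no Bellman equation, performance difference lemma or fixed-point argument. Unlike a coupling proof, it does not rely on Kantorovich–Rubinstein duality or on a measurable selection of optimal couplings.

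The proof also isolates the role of the condition $\kappa<1$, which enters only when the bounds are summed. Inequality (3) holds without it. Summing (3) with weights $\gamma^t$ over $0\le h\le t\le T$ thus gives a Lipschitz constant for the gradient of the return truncated at time $T$, for arbitrary $L_{\mathcal P}$ and $L_{\pi^\theta}$.

## Appendix

### Derivation of formula (1)

We recall the standard likelihood-ratio argument, under the usual conditions for the policy gradient formula. Suppose that $\Theta$ contains a Euclidean ball of radius $r$ around $\theta$, on which the densities are positive and differentiable in the parameters and the score has Euclidean norm at most $C$. Assumption 3 supplies such a $C$ whenever $d_\Theta$ comes from a norm or the constants $M^i_\theta$ are locally bounded. Shrink $r$ so that $\gamma e^{Cr}<1$. For $\|v\|_2<r$,
$$J_\mu^{\theta+v}=\sum_{t\ge0}\gamma^t\,\mathbb E^\theta\big[W_t(v)\,\mathcal R(x_t)\big],\qquad W_t(v)=\prod_{h=0}^t\frac{\pi^{\theta+v}(a_h|s_h)}{\pi^\theta(a_h|s_h)}.$$
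Since $W_t(0)=1$ and $\|\nabla\log W_t\|_2\le(t+1)C$, we have
$$\|\nabla W_t(v)\|_2\le(t+1)\,C\,e^{(t+1)Cr}.$$
This bound is summable against $\gamma^t$, so dominated convergence permits differentiation under the sum and the expectation. At $v=0$ we have $\nabla_{v_i}W_t(0)=\sum_{h\le t}\psi_i^\theta(x_h)$, which gives the last expression in (1). The same computation applies to the truncated return. □
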